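\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\N}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Chaotic Bumps Without Input in a Ring Neural Field with Slow Adaptation and a Nearly Cosine Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the phase equation of Park and Ermentrout for a bump on a homogeneous ring with weak, slow adaptation and no input. If the nonconstant Fourier coefficients of the kernel are nonnegative, a Lyapunov function shows that the velocity of every solution converges. Let $\gamma>1$ be the ratio of the strength of adaptation to its rate. For the sigmoid used by those authors, the velocity also converges for every smooth even kernel within $c/\gamma$ of their cosine kernel in $L^1$. The order $1/\gamma$ cannot be improved. Given a smooth flow on a closed manifold and an accuracy, we construct, for all large $\gamma$, finely tuned kernels within $C/\gamma$ of the cosine for which the equation approximates that flow on an attracting manifold, up to extra angular variables. In particular, there are attracting sets with any prescribed number or more of positive Lyapunov exponents. These examples persist in the full neural field when adaptation is sufficiently weak and slow.
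\end{abstract}

\section{Introduction}
Localized bumps of activity in neural fields are used to model head direction, working memory, and hippocampal sequences. Spike frequency adaptation pushes a bump away from the places it has recently occupied, and so can make it travel \cite{pinto,efk,kf}. In \cite{itskov}, adaptation combined with heterogeneous connections produces long, irregular paths.

To explain such motion, Park and Ermentrout \cite{pe} reduce a field with weak, slow adaptation to a Volterra equation for the centroid of the bump. The reduction allows a general even kernel. On the ring, they find the constant velocity solutions and give a sufficient condition for their instability. With a stationary input, they obtain sloshing and, numerically, chaos. Their global bifurcation diagrams on the ring use a cosine kernel. Chaos is also found numerically in a field with synaptic depression and an input \cite{wang}.

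Related equations describe particles that interact with their own trails. Vrabel \cite{vrabel} proves global convergence to rest under a small gain condition, and local attraction to moving states under a contraction condition. For a self-phoretic particle on a ring, Anderson and Dean \cite{ad} show that the speed of steady motion is unique. They establish its stability near onset and study it numerically beyond. Walking droplets, which have inertia and an oscillatory kernel, show speed oscillations and chaos without forcing \cite{bacot}. Prescribed dynamics can be built into parabolic equations, delay equations, and neural fields when spatially varying coefficients or the nonlinearity can be designed \cite{polacik,vakulenko,faria,graben}.

To our knowledge, these studies leave open whether an adapting bump on a homogeneous ring, with an even kernel and no input, must settle to a constant velocity. In this paper we give conditions under which it must, and examples showing how far those conditions can be relaxed. The model is
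\begin{equation}\label{eq:field}
u_t=-u+K*f(u)-\ve g z,\qquad z_t=\ve\beta(u-z),\qquad x\in\mathbb R/2\pi\mathbb Z,
\end{equation}
where $K$ is smooth and even, $f$ is smooth with $f'>0$, and $g,\beta>0$. A bump is a nonconstant even solution of $u_0=K*f(u_0)$. Put $\gamma=g/\beta$ and $\tau=\ve\beta t$. The phase equation of \cite{pe}, for $u\approx u_0(x+\theta(\tau))$, is
\begin{equation}\label{eq:phase}
\frac{d\theta}{d\tau}=\frac{\gamma}{H'(0)}\int_0^\infty e^{-s}H(\theta(\tau)-\theta(\tau-s))\,ds,
\end{equation}
where $H(\theta)=\int f'(u_0(x))u_0'(x)u_0(x+\theta)\,dx$. Our reference model is the cosine kernel and logistic sigmoid with the parameter values of \cite{pe},
\begin{equation}\label{eq:ref}
K_0(x)=-\tfrac12+3\cos x,\qquad f(u)=\frac1{1+e^{-15(u-1/4)}}.
\end{equation}
We fix a stable bump of this model, constructed in Appendix \ref{a:bump}. For $K$ near $K_0$, $u_0$ denotes its continuation. Write $K=\sum_{n\ge0}k_n\cos nx$.

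\begin{theorem}\label{t:conv}
There is an absolute constant $c_*>0$ with the following property. Assume one of these conditions:
\begin{enumerate}
\item[(a)] $k_n\ge0$ for all $n\ge1$;
\item[(b)] $f$ is given by \eqref{eq:ref}, $\gamma>1$, and $\|K-K_0\|_{L^1}\le c_*/\gamma$.
\end{enumerate}
Then there is a number $\nu\ge0$, positive exactly when $\gamma>1$, such that every solution of \eqref{eq:phase} on $\tau\geq0$ with a continuous history either is constant for $\tau\ge0$ or satisfies $\theta'(\tau)\to\pm\nu$.
\end{theorem}

The examples need two definitions. A closed $C^1$ manifold, mapped diffeomorphically onto itself by a map $G$, is \emph{normally attracting} if there are $0<\lambda_1<\lambda_2\le1$ and $C$ such that, for all $j\ge0$, $DG^j$ has norm at most $C\lambda_1^j$ on the normal bundle and multiplies the length of each tangent vector by at least $\lambda_2^j/C$. Such a manifold is asymptotically stable.

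Now let $X$ be a smooth vector field on a closed Riemannian manifold $M$, with time-one map $X_1$, and let $\eta>0$. A local diffeomorphism \emph{realizes} $(X,\eta)$ if one of its iterates has a normally attracting manifold that can be identified with $M\times\mathbb T$, for some flat torus $\mathbb T$, so that this iterate is at $C^1$ distance less than $\eta$ from $X_1\times\mathrm{id}$. The torus may be small, so the motion along it is not prescribed. A flow realizes $(X,\eta)$ if one of its time-$T$ maps does, with $T>0$.

When $K$ is a trigonometric polynomial, \eqref{eq:phase} becomes a finite system of ODEs, \eqref{eq:zeta} below. The restriction of \eqref{eq:field} to the Fourier modes of $K$ is also a finite system, and all other modes decay exponentially.

\begin{theorem}\label{t:univ}
Let $f$ be given by \eqref{eq:ref}. For every $(X,\eta)$ there are a finite set $\N\subset\{2,3,\dots\}$ and constants $C,\gamma_0$ such that, whenever $\gamma=g/\beta\ge\gamma_0$, there is a nonempty open set of coefficients $(k_n)_{n\in\N}$ with $0<|k_n|\le C/\gamma$ for which the kernel
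\begin{equation}\label{eq:K}
K=K_0+\sum_{n\in\N}k_n\cos nx
\end{equation}
has the following properties.
\begin{enumerate}
\item A Poincar\'e map of the phase equation \eqref{eq:zeta} realizes $(X,\eta)$.
\item For all sufficiently small $\ve>0$, so does a Poincar\'e map of \eqref{eq:field}, restricted to the modes of $K$ and taken modulo rotations.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:chaos}
Fix $j\ge1$, and let $f$ be given by \eqref{eq:ref}. For all large $\gamma$ there are kernels \eqref{eq:K}, with $\N$ fixed and $k_n=O(1/\gamma)$, for which \eqref{eq:zeta} has a compact attracting set on which every orbit has at least $j$ exponentially expanding directions. The same holds for \eqref{eq:field} when $\ve$ is sufficiently small.
\end{corollary}

Thus, for the phase equation, the distance from $K_0$ to the kernels that produce chaos is of order exactly $\beta/g$ as $g/\beta\to\infty$. This is true in $L^1$ and in every $C^k$ norm.

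The paper is arranged as follows. Section \ref{s:fourier} rewrites the phase equation in Fourier variables, and Section \ref{s:const} proves Theorem \ref{t:conv}. Section \ref{s:nonconst} contains the main construction, a bump with periodically varying speed whose Floquet multiplier $1$ has arbitrarily high multiplicity. Section \ref{s:chaos} unfolds this solution to prove Theorem \ref{t:univ}. The appendices treat the reference bump and a general tool for the unfolding.

\section{The Phase Equation in Fourier Variables}\label{s:fourier}
Write $f(u_0(x))=\sum f_n\cos nx$ and $u_0=\sum U_n\cos nx$, so that $U_n=\pi k_nf_n$ for $n\ge1$. Then $H(\theta)=\pi^2\sum nk_nf_n^2\sin n\theta$, and $H'(0)=\int f'(u_0)u_0'^2>0$. Define
\begin{equation}\label{eq:c}
c_n=\frac{\gamma\pi^2nk_nf_n^2}{H'(0)},\qquad\text{so that}\qquad\sum_{n\ge1}nc_n=\gamma.
\end{equation}
These coefficients decay faster than any power of $n$, which justifies the termwise operations below. Set $v=\theta'$ and
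\[
\zeta_n=x_n+iy_n=\int_0^\infty e^{-s}e^{in(\theta(\tau)-\theta(\tau-s))}\,ds .
\]
Then $|\zeta_n|\le1$, and \eqref{eq:phase} becomes
\begin{equation}\label{eq:zeta}
\zeta_n'=1+(inv-1)\zeta_n,\qquad v=\sum_{n\ge1}c_ny_n .
\end{equation}
We keep only the modes with $c_n\neq0$. Conversely, a solution of \eqref{eq:zeta} that is bounded for all $\tau\in\mathbb R$ has the integral representation above, and so gives a solution of \eqref{eq:phase}. With
\[
a=\sum_{n\ge1}nc_nx_n-1,\qquad S=\sum_{n\ge2}(n^2-1)c_ny_n,
\]
differentiation gives
\begin{equation}\label{eq:va}
v'=av,\qquad a'+a=\gamma-1-v^2-vS .
\end{equation}
Hence $v$ either vanishes identically or never vanishes. By reflection, we assume from now on that $v>0$.

We use three facts about the reference model, proved in Appendix \ref{a:bump}.
\begin{enumerate}
\item[(B1)] It has a bump whose linearization $\phi\mapsto-\phi+K_0*(f'(u_0)\phi)$ has a simple zero eigenvalue and all other spectrum in $\re\lambda<0$.
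\item[(B2)] This bump continues smoothly in $C^2$ to even kernels near $K_0$ in $L^1$.
\item[(B3)] For this bump, every positive integer has infinitely many multiples $n$ with $f_n\ne0$.
\end{enumerate}

\section{Convergence to Constant Velocity on the Ring}\label{s:const}
\subsection{A Lyapunov Function}
If $\gamma\le1$, put $\nu=0$. If $\gamma>1$, use the intermediate value theorem to choose $\nu>0$ with $\sum nc_n/(1+n^2\nu^2)=1$. Define
\[
x_n^*=\frac1{1+n^2\nu^2},\qquad W_n=\frac{c_n}{nx_n^*},\qquad\Delta_n=\zeta_n-x_n^*(1+inv),
\]
and
\[
\mathcal V=\frac12\sum W_n|\zeta_n-x_n^*|^2-\nu^2\log v .
\]
Since $v$ is bounded, $\mathcal V$ is bounded below. We claim that, whatever the signs of the $c_n$,
\begin{equation}\label{eq:lyap}
\mathcal V'=-\sum W_n|\Delta_n|^2-\max(1-\gamma,0)\,v^2 .
\end{equation}
Equation \eqref{eq:zeta} gives $|\zeta_n|^2=x_n-\frac12(|\zeta_n|^2)'$ and $x_n+nvy_n=1-x_n'$. Expanding the square,
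\[
|\Delta_n|^2=-\left(\tfrac12|\zeta_n|^2-2x_n^*x_n\right)'+x_n-x_n^*+n^2x_n^{*2}(v^2-\nu^2).
\]
Moreover,
\begin{align*}
\sum W_n(x_n-x_n^*)&=\sum\frac{c_n}n(x_n-1)+\nu^2(1+a)\\
&=-\Big(\sum\frac{c_n}nx_n\Big)'-v^2+\nu^2+\nu^2(\log v)'.
\end{align*}
Because $W_nx_n^*=c_n/n$, these identities give
\[
\sum W_n|\Delta_n|^2=-\mathcal V'+(v^2-\nu^2)\Big(\sum nc_nx_n^*-1\Big),
\]
which is \eqref{eq:lyap}.

Under condition (a) of Theorem \ref{t:conv}, all $W_n\ge0$. Choose $n$ with $c_n>0$. Then $|\Delta_n|^2$ is integrable and has a bounded derivative, so $\Delta_n\to0$. Thus $x_n\to x_n^*$ and $y_n-nx_n^*v\to0$. Since $x_n''$ is bounded, we also have $x_n'\to0$. The equation $x_n'=1-x_n-nvy_n$ now gives $n^2x_n^*(\nu^2-v^2)\to0$. This proves case (a).

\subsection{Kernels Near the Cosine}
Let $\Sigma=\sum_{n\ge2}n^3|c_n|$. By (B2), for $K$ near $K_0$ the sum $\sum n^4f_n^2$ is uniformly bounded and $H'(0)$ is bounded away from zero. Also $|k_n|\le\|K-K_0\|_{L^1}$ for $n\ge2$. By \eqref{eq:c}, we can therefore choose $c_*$ so that condition (b) implies $\Sigma\le1/5$. We show that this inequality suffices.

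Let $\|\cdot\|$ be the norm of $L^2(0,T)$, and put $R=\|v-\nu\|$. Implied constants below do not depend on $T$. The equilibrium $\zeta_n^*=1/(1-in\nu)$ of \eqref{eq:zeta} has $v=\nu$ and $a=0$, and
\[
(\zeta_n-\zeta_n^*)'=(inv-1)(\zeta_n-\zeta_n^*)+in(v-\nu)\zeta_n^* .
\]
Young's convolution inequality and $\Delta_n=\zeta_n-\zeta_n^*-inx_n^*(v-\nu)$ yield
\begin{equation}\label{eq:young}
\|\zeta_n-\zeta_n^*\|\le n\sqrt{x_n^*}\,R+2,\qquad\|\Delta_n\|\le2n\sqrt{x_n^*}\,R+2 .
\end{equation}
The definition of $\nu$ gives $|c_1x_1^*-1|\le\Sigma$, so $W_1>0$. Integrating \eqref{eq:lyap} and using $4n\le n^3$ for $n\geq2$, we obtain
\[
W_1\|\Delta_1\|^2\le\sum_{n\ge2}|W_n|\|\Delta_n\|^2+O(1)\le\Sigma R^2+O(R+1).
\]
Since $a=\sum nc_n(x_n-x_n^*)$ and $c_1^2=c_1x_1^*W_1$, it follows that
\begin{equation}\label{eq:abound}
\|a\|\le\big(\sqrt{\Sigma(1+\Sigma)}+\Sigma\big)R+O(1)\le R+O(1).
\end{equation}

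Next we bound $R$ in terms of $\|a\|$. Let $S^*$ be the value of $S$ at $\zeta^*$, so that $|S^*|\le\Sigma\nu$. Subtract from the second equation of \eqref{eq:va} its value at equilibrium, and multiply by $\phi(v)=(v-\nu)/(v+\nu)$:
\[
(v-\nu)^2=-\phi a'-\phi a-\phi\,(vS-\nu S^*).
\]
We integrate the three terms in turn. Since $0\le v\,d\phi/dv\le\frac12$, integration by parts bounds the first by $\frac12\|a\|^2+O(1)$. The second is the derivative of $-\log((v+\nu)^2/v)$, so its integral is bounded above. The third is at most $|v-\nu||S-S^*|+\Sigma(v-\nu)^2$, whose integral is at most $2\Sigma R^2+O(R)$ by \eqref{eq:young}. With \eqref{eq:abound},
\[
R^2\le\tfrac9{10}R^2+O(R+1).
\]
Hence $v-\nu\in L^2(0,\infty)$. As $v'$ is bounded, $v\to\nu$. This completes the proof of Theorem \ref{t:conv}.

\section{Bumps with Periodic Velocity on the Ring}\label{s:nonconst}
Let $G_p$ be a smooth family of local diffeomorphisms. We call a fixed point of $G_{p_*}$ a \emph{fully unfolded point of order $d$} if three conditions hold.
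\begin{enumerate}
\item[(U1)] The multiplier $1$ has algebraic multiplicity $d$ and geometric multiplicity one. All other multipliers lie in the open unit disc.
\item[(U2)] The left and right eigenvectors $\ell,r$ of the multiplier $1$ satisfy $\ell\,D^2G_{p_*}(r,r)\ne0$.
\item[(U3)] For each real monic polynomial $\Pi$ of degree $d$ near $\lambda^d$, there are a parameter and a fixed point whose $d$ multipliers near $1$ are the numbers $1+\lambda$ with $\Pi(\lambda)=0$. They tend to $p_*$ and the given fixed point as $\Pi\to\lambda^d$.
\end{enumerate}
The goal of this section is the following result.

\begin{proposition}\label{p:deg}
For every $d\ge2$ there is a set $\N$ of $d+2$ integers $n\ge2$, with $f_n\ne0$ for the reference bump, such that the following holds for all large $\gamma$. Consider \eqref{eq:zeta} with modes $\{1\}\cup\N$, parameters $(c_n)_{n\in\N}$, and $c_1=\gamma-\sum_{\N}nc_n$. A Poincar\'e map of this family has a fully unfolded point of order $d$, at parameters that remain bounded as $\gamma\to\infty$.
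\end{proposition}

\subsection{Equivalent Oscillator Model}
Put $\delta=(\gamma-1)^{-1/2}$ and $w=\delta v$. Since $c_1\neq0$, we may replace $\zeta_1$ by $(v,a)$. We use $\theta$ as the independent variable, and in this section primes on $w$ and $\zeta_n$ mean $d/d\theta$. Equations \eqref{eq:zeta} and \eqref{eq:va} become, without approximation,
\begin{equation}\label{eq:osc}
w''+w-\frac1w=-\delta\Big(\frac{w'}w+S\Big),\qquad\zeta_n'=in\zeta_n+\delta\,\frac{1-\zeta_n}w\quad(n\in\N).
\end{equation}
At $\delta=0$, the first equation conserves $E=\frac12w'^2+\frac12w^2-\log w$. It is the equation for self-similar solutions of curve shortening studied by Abresch and Langer \cite{al}. The same first integral appears in the work of Bena\"{\i}m and Gauthier on self-repelling motion without forgetting \cite{bg}.

Let $L(E)$ be the period. We show that there are an integer $n_0\ge2$ and a nonconstant even solution $w_0$, with a minimum at $0$, energy $E_0$, and period $L_0$, for which the following statements hold.
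\begin{enumerate}
\item $n_0L_0\in2\pi\mathbb Z$ and $L'(E_0)\ne0$.
\item With $T_0=\int_0^{L_0}d\theta/w_0$, every positive multiple $n$ of $n_0$ satisfies
\[
\rho_n:=\frac1{T_0}\int_0^{L_0}\frac{\cos n\theta}{w_0}\,d\theta>0 .
\]
\item The operator $\mathcal J=\pa_\theta^2+1+w_0^{-2}$ on $(0,L_0)$, with Neumann conditions, is invertible.
\end{enumerate}

For the first statement, $y=w-1$ obeys $y''+2y=y^2-y^3+\cdots$. The Lindstedt expansion gives the frequency $\sqrt2(1+\alpha^2/12+o(\alpha^2))$ at amplitude $\alpha$. So the analytic function $L$ is not constant. There are therefore solutions of arbitrarily small amplitude with $L'\ne0$ and $L\in2\pi\mathbb Q$.

For the second statement, write $w_0=\bar w-\sum_{k\ge1}a_k\cos k\omega\theta$, where $\omega=2\pi/L_0$. Since $w_0$ increases on the first half period, $a_1>0$. Denoting the $k$th cosine coefficient by $[\,\cdot\,]_k$, we have
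\[
a_k=\frac{[1/w_0]_k}{k^2\omega^2-1},\qquad\frac1{w_0}=\sum_{j\ge0}\bar w^{-j-1}\Big(\sum_{k\ge1}a_k\cos k\omega\theta\Big)^j .
\]
Hold $\bar w,\omega,a_1$ fixed, and regard this as a fixed point equation for $(a_k)_{k\ge2}$ in $\ell^1$. As the amplitude tends to zero, $(a_k)\to0$ in $\ell^1$, $\bar w\to1$, and $4\omega^2-1\to7$. So the map is a contraction on a fixed small ball, and its iterates starting from zero converge to $(a_k)_{k\ge2}$. The map preserves nonnegativity. Hence all $a_k\ge0$, and $[1/w_0]_k\ge2^{1-k}a_1^k\bar w^{-k-1}>0$. Each multiple of $n_0$ is of the form $k\omega$, which proves the statement.

For the third statement, a solution of $\mathcal J\phi=0$ with $\phi'(0)=0$ is a multiple of $\pa_Ew$. Differentiating $w'(L(E);E)=0$ gives $\pa_Ew'(L_0)=-w_0''(0)L'(E_0)\ne0$. So the Neumann kernel is trivial.

We can now choose the modes. The operator $\mathcal J^{-1}$ is compact on $L^2(0,L_0)$, and the functions $\cos n\theta$, for positive multiples $n$ of $n_0$, are orthogonal. Consequently there is an $n_1$ such that
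\begin{equation}\label{eq:form}
\int_0^{L_0}\frac V{w_0^2}\Big(V-\mathcal J^{-1}\frac V{w_0^2}\Big)d\theta>0
\end{equation}
for every nonzero real combination $V$ of these functions with $n>n_1$. By (B3), we can let $\N$ consist of $m=d+2$ multiples of $n_0$, all larger than $n_1$, with $f_n\ne0$. Sums and products in the rest of this section run over $\N$.

\subsection{The Return Map}
We take the section $w'=0$ near the minimum of $w_0$, with coordinates $(E,\zeta)$. Let $\mathcal L$ be the increment of $\theta$ up to the next minimum. Put
\[
E=E_0+\delta e,\qquad h=\delta T_0,\qquad\sigma=(\mathcal L-L_0)/h .
\]
The function $\sigma$ is analytic in $(e,\zeta,c,\delta)$. At $\delta=0$ it equals $L'(E_0)e/T_0$ plus a function of $(\zeta,c)$. We may thus use $\sigma$ in place of $e$, on any bounded set, once $\delta$ is small.

A superscript $+$ denotes the value at the next return. From \eqref{eq:osc},
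\begin{equation}\label{eq:rot}
(e^{-in\theta}\zeta_n)'=\delta\,(e^{-in\theta}-e^{-in\theta}\zeta_n)/w .
\end{equation}
Since $e^{in\mathcal L}=e^{inh\sigma}$, we obtain $\zeta_n^+=\zeta_n+h[\rho_n+(in\sigma-1)\zeta_n]+O(\delta^2)$.

For the energy, $dE/d\theta=-\delta w'(w'/w+S)$. Evenness and the equation for $w_0$ give
\[
\int_0^{L_0}w_0'\cos n\theta\,d\theta=0,\qquad(n^2-1)\int_0^{L_0}w_0'\sin n\theta\,d\theta=nT_0\rho_n .
\]
Therefore
\[
e^+=e-T_0\Big(D+\sum nc_n\rho_nx_n\Big)+O(\delta),\qquad D=\frac1{T_0}\int_0^{L_0}\frac{w_0'^2}{w_0}\,d\theta>0 .
\]
Introduce $\xi_n=\zeta_n/\rho_n$, the parameters $p_n=-nc_n\rho_n^2/D$, and $\kappa=L'(E_0)D\ne0$. The return map $G$ is
\begin{equation}\label{eq:map}
\begin{aligned}
\sigma^+&=\sigma+\kappa F_0,&F_0&=\sum p_n\re\xi_n-1+\delta N,\\
\xi^+&=\xi+hF_1,&(F_1)_n&=1+(in\sigma-1)\xi_n+\delta Z_n .
\end{aligned}
\end{equation}
Here $N$ and $Z_n$ are real analytic in $(\sigma,\xi,p,\delta)$, for bounded $(\sigma,\xi,p)$ and small $|\delta|$. We treat $\xi$ as a vector in $\mathbb R^{2m}$.

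The divergence of \eqref{eq:osc} in the variables $(w,w',\zeta)$ is $-(2m+1)\delta/w$. By Liouville's formula, at fixed points of $G$,
\begin{equation}\label{eq:det}
\det DG=1-(2m+1)h+O(\delta^2).
\end{equation}

\subsection{Fixed Points and Their Multipliers}
The equation $F_1=0$ has an analytic solution $\xi_n(\sigma)=1/(1-in\sigma)+O(\delta)$. Along this curve define
\begin{align*}
\Phi(\sigma)&=F_0(\sigma,\xi(\sigma)),\\
\chi(\lambda)&=-\frac{h\lambda}\kappa+\pa_\sigma F_0+\pa_\xi F_0\,(\lambda-\pa_\xi F_1)^{-1}\pa_\sigma F_1 .
\end{align*}
Fixed points correspond to zeros of $\Phi$, and $\chi(0)=\Phi'(\sigma)$. By the Schur complement formula, the multipliers are $1+h\lambda$, where $\lambda$ runs over the $2m+1$ roots of the polynomial
\[
\mathcal P(\lambda)=\det(\lambda-\pa_\xi F_1)\,\chi(\lambda).
\]
Write $s=1+\lambda$ and $\Psi(y)=\sum p_n/(1+n^2y^2)$. At $\delta=0$, direct calculation gives $\Phi=\Psi-1$ and
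\begin{equation}\label{eq:chi0}
\chi(\lambda)=-\sum\frac{p_nn^2\sigma(1+s)}{(1+n^2\sigma^2)(s^2+n^2\sigma^2)}=\frac{\Psi(\sigma)-\Psi(\sigma/s)}{\sigma\lambda}.
\end{equation}
This formula lets us place the roots. For real $\sigma_0$ and $b$, partial fractions determine a unique $p=p(\sigma_0,b)$, polynomial in its arguments, such that
\begin{equation}\label{eq:place}
1-\Psi(y)=\frac{(y^2-\sigma_0^2)^{d+1}(y^2+b)}{\prod(y^2+n^{-2})}.
\end{equation}
With this $p$, and with $\sigma=\sigma_0\ne0$, $b>0$, $\delta=0$, we have
\begin{equation}\label{eq:P0}
\mathcal P(\lambda)=A\,\lambda^d(\lambda+2)^{d+1}\big((\lambda+1)^2+\sigma_0^2/b\big),
\end{equation}
where $A=(-1)^{d+1}b\,\sigma_0^{2d+1}\prod n^2$.

\subsection{The Quadratic Coefficient}
Condition (U2) will amount to $\Phi''\ne0$, and at leading order this fails. Indeed, \eqref{eq:chi0} shows that $\chi(0)+\chi'(0)+\frac12\sigma\Phi''(\sigma)$ vanishes identically at $\delta=0$. Thus
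\begin{equation}\label{eq:B}
\chi(0)+\chi'(0)+\tfrac12\sigma\Phi''(\sigma)=\delta B(\sigma,p)+O(\delta^2),
\end{equation}
where $B$ is real analytic on $\mathbb R\times\mathbb R^m$. We must show that $B(\sigma_0,p(\sigma_0,b))$ is not identically zero. It suffices to do so at $\sigma_0=0$.

Let $\sigma=0$ and $p=p(0,b)$, so that $\sum p_n=1$. Evaluate the derivatives of $N$ and $Z$ at $\sigma=0$, $\xi_n=1$, $\delta=0$. Let $\mathbf j=(in)_{n\in\N}$. We have $\pa_\sigma F_1=\mathbf j+O(\delta)$ and $(\lambda-\pa_\xi F_1)^{-1}=s^{-1}+\delta s^{-2}\pa_\xi Z+O(\delta^2)$. Hence
\[
\chi=\delta\Big[-\frac{T_0(s-1)}\kappa+\pa_\sigma N+\frac{\mathrm{const}}s+\frac Q{s^2}\Big]+O(\delta^2),\qquad Q=\sum p_n\re\big(\pa_\xi Z_n\,\mathbf j\big).
\]
Since $\chi(0)+\chi'(0)=\pa_s(s\chi)|_{s=1}$, the unspecified constant drops out, and $B(0,p)=-T_0/\kappa+\pa_\sigma N-Q$. We compute the last two terms in turn.

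Changing $p$ by $O(\delta)$, we can arrange that $\Phi(0)=0$ exactly. At the resulting fixed point, \eqref{eq:map} and $\re\mathbf j=0$ give $\det DG=1-2mh+\delta\kappa\,\pa_\sigma N+O(\delta^2)$. Comparison with \eqref{eq:det} shows that $\pa_\sigma N=-T_0/\kappa$.

To find $Q$, note that $\sigma=0$ means that the return occurs exactly at $\theta=L_0$. Let $\zeta_n$ now denote the initial values, and expand $w=w_0+\delta w_1+O(\delta^2)$. Then $w_1$ solves the Neumann problem
\[
\mathcal Jw_1=-\frac{w_0'}{w_0}-\sum(n^2-1)c_n\im(e^{in\theta}\zeta_n).
\]
The second order term in \eqref{eq:rot} is
\[
T_0\rho_nZ_n=-\int_0^{L_0}(e^{-in\theta}-\zeta_n)\frac{w_1}{w_0^2}\,d\theta-\int_0^{L_0}\int_0^\theta\frac{e^{-in\vartheta}-\zeta_n}{w_0(\theta)w_0(\vartheta)}\,d\vartheta\,d\theta .
\]
Let a dot denote the derivative at $\zeta_n=\rho_n$ in the direction $\dot\zeta_n=in\rho_n$. The explicit occurrences of $\zeta_n$ contribute only imaginary terms, so
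\[
T_0\rho_n\re\dot Z_n=-\int_0^{L_0}(\cos n\theta-\rho_n)\frac{\dot w_1}{w_0^2}\,d\theta .
\]
Put $V=\sum nc_n\rho_n\cos n\theta=-D\sum(p_n/\rho_n)\cos n\theta$. Then $\mathcal J\dot w_1=V''+V$. As $V$ satisfies the Neumann conditions, $\dot w_1=V-\mathcal J^{-1}(V/w_0^2)$. Using $\sum p_n=1$, we arrive at
\[
B(0,p)=-\frac{2T_0}\kappa-\frac1{DT_0}\int_0^{L_0}\frac{V+D}{w_0^2}\Big(V-\mathcal J^{-1}\frac V{w_0^2}\Big)d\theta .
\]
By \eqref{eq:place}, $V$ is a nonconstant affine function of $b$. By \eqref{eq:form}, $B(0,p(0,b))$ is therefore a polynomial in $b$ of degree exactly two.

It follows that the analytic function $B(\sigma_0,p(\sigma_0,b))$ is nonzero on a dense subset of the plane. Since $A$ is odd in $\sigma_0$, we can fix $\sigma_0\ne0$ and $b>0$ such that
\begin{equation}\label{eq:choice}
\kappa A<0,\qquad B(\sigma_0,p(\sigma_0,b))\ne0 .
\end{equation}

\subsection{Existence and Transverse Stability}
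We now prove Proposition \ref{p:deg}. Hold $\sigma=\sigma_0$ fixed, and consider the map
\begin{equation}\label{eq:jet}
p\mapsto\big(\Phi,\chi(0),\chi'(0),\dots,\chi^{(d-1)}(0)\big).
\end{equation}
At $\delta=0$ it is affine and vanishes at $p(\sigma_0,b)$. By \eqref{eq:chi0}, it is an invertible triangular transform of the $d$-jet of $\Psi-1$ at $\sigma_0$. That jet can be prescribed freely, because $\sigma_0\neq0$ and $\Psi(y)\prod(1+n^2y^2)$ is an arbitrary polynomial of degree at most $d+1$ in $y^2$. So \eqref{eq:jet} is a submersion. For every small $\delta>0$, it has a zero $p_*=p(\sigma_0,b)+O(\delta)$ at which it is still a submersion. We check the three conditions at the corresponding fixed point.

For (U1), note that $2m-1$ roots of $\mathcal P$ converge to those of \eqref{eq:P0} as $\delta\to0$. Exactly $d$ of them are zero. The others tend to $-2$ or to $-1\pm i\sigma_0/\sqrt b$, so their multipliers lie in the open unit disc. The limits of these $2m-1$ roots sum to $-2m$. Hence the product of their multipliers is $1-2mh+o(h)$.

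Two roots remain. The top three coefficients of $\mathcal P$ are $-h/\kappa$, $O(\delta)$, and $A+O(\delta)$, and the rest are bounded. Rescaling $\lambda$ by $h^{-1/2}$ shows that these roots satisfy $\sqrt h\,\lambda\to\pm i\sqrt{-\kappa A}$. By \eqref{eq:choice}, they are nonreal and conjugate. By \eqref{eq:det}, their multipliers have squared modulus
\[
\frac{1-(2m+1)h+o(h)}{1-2mh+o(h)}=1-h+o(h)<1 .
\]
Finally, the multiplier $1$ has geometric multiplicity one because $\pa_\xi F_1$ is invertible.

For (U2), we have $\chi(0)=\chi'(0)=0$ since $d\ge2$. So $\Phi''(\sigma_0)\ne0$ by \eqref{eq:B} and \eqref{eq:choice}. Differentiate the identity $(G-\mathrm{id})(\sigma,\xi(\sigma))=(\kappa\Phi(\sigma),0)$ twice, and apply $\ell$. With $r=(1,\xi'(\sigma_0))$, this gives $\ell\,D^2G(r,r)=\kappa\Phi''(\sigma_0)\,\ell(1,0)$. The last factor is nonzero, again because $\pa_\xi F_1$ is invertible.

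For (U3), factor $\chi$ near $\lambda=0$ as a nonvanishing function times a monic polynomial $\Pi_p$ of degree $d$. At $p_*$, the differentials of the lower coefficients of $\Pi_p$ and those of $\chi(0),\dots,\chi^{(d-1)}(0)$ are related by an invertible triangular matrix. So $p\mapsto(\Phi,\Pi_p)$ is a submersion, and we can prescribe $\Pi_p$ near $\lambda^d$ while keeping $\Phi=0$. The fixed factor $h$ in the multipliers only rescales the roots. This proves Proposition \ref{p:deg}.

\section{Chaos Without Input on the Ring}\label{s:chaos}
To unfold the solution just constructed, we use the following tool, proved in Appendix \ref{a:normal}.

\begin{proposition}\label{p:unfold}
For every $(X,\eta)$ there is a $d\ge2$ such that any family $G_p$ with a fully unfolded point of order $d$ at $p_*$ realizes $(X,\eta)$ on an open set of parameters accumulating at $p_*$.
\end{proposition}

\subsection{The Phase Equation}
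Take $d$ from Proposition \ref{p:unfold} and $\N$ from Proposition \ref{p:deg}. For every large $\gamma$, we obtain an open set of $(c_n)_{n\in\N}$, bounded independently of $\gamma$, on which $G$ realizes $(X,\eta)$. We may assume that all $c_n\ne0$.

For kernels \eqref{eq:K}, the map $(k_n)_{\N}\mapsto(c_n/\gamma)_{\N}$ given by \eqref{eq:c} is smooth by (B2), and does not depend on $\gamma$. It fixes the origin. Its Jacobian there is diagonal, with nonzero entries $\pi^2nf_n^2/H'(0)$. By the inverse function theorem, the required $c_n$ are attained with $0<|k_n|\le C/\gamma$. All other $c_n$ with $n\ge2$ vanish, and $c_1$ has the required value by \eqref{eq:c}. This proves the first statement of Theorem \ref{t:univ}.

\subsection{The Full Neural Field}
On the modes $\{0,1\}\cup\N$, Equation \eqref{eq:field} is the finite slow--fast system
\[
\ve\beta u_\tau=-u+K*f(u)-\ve gz,\qquad z_\tau=u-z .
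\]
By (B1) and continuity, its critical manifold $\{u=u_0(\cdot+\theta)\}$ is linearly attracting. Rotations act freely near this manifold, so the quotient is smooth. Projecting with the adjoint null vector $f'(u_0)u_0'$, as in \cite{pe}, gives the reduced flow
\[
H'(0)\theta_\tau=-\gamma\int(f'(u_0)u_0')(x+\theta)\,z(x)\,dx,\qquad z_\tau=u_0(\cdot+\theta)-z .
\]
Substitute $z=z_0+\sum_{n\ge1}U_n\re(\bar\zeta_ne^{in(x+\theta)})$, where $U_n\ne0$ for the modes in use. The result is \eqref{eq:zeta}, together with $dz_0/d\tau=U_0-z_0$.

The variable $z_0$ adds one multiplier in the open unit disc and preserves (U1)--(U3). We may therefore select the kernels by applying Proposition \ref{p:unfold} to this enlarged return map. Its compact invariant manifold lies in $\{z_0=U_0\}$, so the same kernels also satisfy the first statement.

Fix such a kernel. By Fenichel's theorem \cite{fen79}, for small $\ve$ the quotient system has a locally invariant slow manifold, on which the return map is $C^1$ close to the reduced one. The transverse contraction factor per return tends to zero with $\ve$. Normally attracting manifolds persist under $C^1$ small perturbations \cite{fen71,hps}, so the full return map realizes $(X,\eta)$. This completes the proof of Theorem \ref{t:univ}.

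\subsection{Expanding Directions}
For Corollary \ref{c:chaos}, let $X$ generate the suspension of a product of $j$ cat maps. In a suitable metric, $DX_1$ expands a $j$-dimensional invariant bundle by a factor greater than one, and does not expand its invariant orthogonal complement. Consider the cone of vectors on $M\times\mathbb T$ whose component in this bundle is at least as long as the remaining component. For small $\eta$, independent of $\mathbb T$, every map within $\eta$ of $X_1\times\mathrm{id}$ preserves this cone and uniformly expands the first component of its vectors.

The flow orbits through the manifold of Theorem \ref{t:univ} thus form the required attracting set. In \eqref{eq:field}, the modes absent from $K$ obey an autonomous, exponentially stable linear equation, so this set also attracts nearby continuous initial data.

\medskip\noindent\textbf{Remark.} The constant velocity solutions give no sign of this behavior. For large $\gamma$ our examples have $c_1>\Sigma$, so $\sum nc_n/(1+n^2\nu^2)$ is strictly decreasing in $\nu>0$, and the traveling speed is unique. The corresponding equilibrium of \eqref{eq:osc} has simple eigenvalues near $\pm i\sqrt2$ and $\pm in$. Their real parts are $-\delta/2+O(\delta^2)$ and $-\delta+O(\delta^2)$. So the traveling bump is stable, and coexists with the chaotic set.

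\section{Discussion}
The reduction in \cite{pe} applies to general even kernels, and it is natural to ask whether the simple behavior of the unforced cosine model is equally general. Theorem \ref{t:conv} shows that it holds globally, at every $\gamma$, when the nonconstant Fourier coefficients are nonnegative. Theorem \ref{t:univ} shows that no $C^k$ neighborhood of the cosine kernel has this property for all $\gamma$. For large $\gamma$ our kernels are excitatory at short range, inhibitory at long range, and strictly decreasing on $(0,\pi)$. Conditions of this kind therefore do not rule out chaos.

The mechanism is a resonance. At large $\gamma$, oscillations of the speed are only weakly damped. If their wavelength is commensurate with the ring, the bump slows down at nearly the same places on successive circuits, and adaptation accumulates there. Kernel coefficients of size $1/\gamma$ feed this pattern back strongly enough to balance the damping. In this way the bump creates the heterogeneity that is imposed externally in \cite{itskov,pe}.

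The results have several limits. Theorem \ref{t:conv} concerns the phase equation only. The open sets in Theorem \ref{t:univ} may be very small, and we do not estimate $C$, $\N$, $\gamma_0$, or the admissible $\ve$. The prescribed dynamics appears as a small, slow modulation of a periodic speed, and the bump never reverses direction. We do not show that the chaotic attracting sets are transitive. Finally, the wobbling solutions computed in \cite{pe} indicate that case (a) of Theorem \ref{t:conv} does not extend to the torus.

\appendix
\section{The Bump for the Cosine Kernel}\label{a:bump}
We prove (B1)--(B3) in turn. Let $u_0=U_0+U_1\cos x$ with $(U_0,U_1)\in[-2,-1]\times[5,6]$. Define $\alpha\in(0,\pi)$ by $\cos\alpha=(\frac14-U_0)/U_1$. Then $\cos\alpha\in[0.2,0.45]$, $\alpha\in[1.1,1.4]$, and $\sin\alpha>0.89$. Moreover,
\[
|f(u_0)-\mathbf 1_{|x|<\alpha}|\le e^{-75|\cos x-\cos\alpha|},\qquad f'(u_0)\le15e^{-75|\cos x-\cos\alpha|}.
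\]
Splitting the ring at $|\cos x|=0.6$, we see that the first exponential has integral at most $4/(0.8\cdot75)+2\pi e^{-11.25}<0.07$. So the image of $(U_0,U_1)$ under
\[
(U_0,U_1)\mapsto\Big(-\tfrac12\int f(u_0)\,dx,\ 3\int f(u_0)\cos x\,dx\Big)
\]
differs from $(-\alpha,6\sin\alpha)$ by at most $0.035$ and $0.21$ in the two components. The second component is at most $6$. The rectangle is mapped into itself, and Brouwer's theorem gives a bump.

The linearization is $-1$ plus an operator with range in $\operatorname{span}\{1,\cos x,\sin x\}$. Translation invariance gives the eigenvalue zero on $\sin x$, that is, $3\int f'(u_0)\sin^2x\,dx=1$. With $I_j=\int f'(u_0)\cos^jx\,dx$, the matrix on $\{1,\cos x\}$ is
\[
\begin{pmatrix}-1-I_0/2&-I_1/2\\3I_1&-1+3I_2\end{pmatrix}.
\]
The same splitting gives $3I_2\le9/16+90\pi e^{-11.25}<1$. The trace is thus negative and the determinant positive, which proves (B1). Statement (B2) follows from the implicit function theorem on even $C^2$ functions.

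For (B3), the meromorphic function $f(u_0(x))$ has simple poles where $\cos x=\cos\alpha+i(2l+1)\pi/(15U_1)$, $l\in\mathbb Z$, with residues $-1/(15U_1\sin x)$. Since $2\cosh\im x=|\cos x-1|+|\cos x+1|$, the lowest poles in the upper half plane come from $l=0,-1$. Modulo $2\pi$, they form a pair $x_*,-\bar x_*$. Their residues would cancel only if $\sin x_*$ were real. It is not, because $\cos^2x_*$ is not real. Hence, for each positive integer $n_0$,
\[
\sum_{j=0}^{n_0-1}f(u_0(x+2\pi j/n_0))
\]
has a pole at $x_*$ and is not a trigonometric polynomial. Its Fourier series is $n_0\sum_{n_0\mid n}f_n\cos nx$, which proves (B3).

\section{Normal Form at a Fully Unfolded Point}\label{a:normal}
We prove Proposition \ref{p:unfold}. The strategy follows the method of realization of vector fields \cite{polacik,vakulenko}; see \cite{kv} for Lotka--Volterra systems and \cite{turaev} for universal dynamics near degenerate periodic orbits. The final rescaling is the usual one for nilpotent singularities \cite{bir}. We give the full argument because we need attracting manifolds. Throughout, $(X,\eta)$ is fixed and omitted, and other notation is local to this appendix.

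\subsection{Four Reduction Rules}
\begin{enumerate}
\item Realization is preserved by $C^1$ small perturbations.
\item Suppose that $\dot x=A(x,y)$, $\dot y=\Lambda B(x,y)$, where $B(x,y(x))=0$ and $\pa_yB(x,y(x))$ has its spectrum in $\re\lambda<0$. If $\dot x=A(x,y(x))$ realizes, so does the full system for large $\Lambda$.
\item If $\dot x=A(x)$ realizes, so does its extension by angles $\dot\varphi=B(x)$.
\item Suppose that maps $G_h$ have locally invariant manifolds that attract at a rate per iterate independent of $h$. Suppose that, in suitable coordinates on them, $G_h=\mathrm{id}+hY+o(h)$ in $C^1$ on compact sets. If the vector field $Y$ realizes, so does $G_h$ for small $h>0$.
\end{enumerate}
The first rule is the persistence theorem for normally attracting manifolds \cite{fen71,hps}. For the second, Fenichel's theorem \cite{fen79} gives, over any compact set, a slow manifold whose flow converges in $C^1$ to the reduced flow. Apply the first rule within it. The derivative on the full normal bundle is block triangular, and the added block contracts arbitrarily fast as $\Lambda\to\infty$.

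For the third rule, the time-$T$ map adds a function of $x$ to $\varphi$. The product of the invariant manifold with the torus of angles is normally attracting, with a slightly smaller $\lambda_2$. Scaling down the metric on the new torus makes its contribution to the $C^1$ distance as small as we wish. For the fourth rule, $G_h^{\lfloor T/h\rfloor}$ converges in $C^1$ to the time-$T$ map of $Y$, and we argue as for the second.

\subsection{A Scalar Quadratic Equation}
We show that $P(d/dt)x=x^2$ realizes for some real monic polynomial $P$.

\emph{Polynomial systems.} Embed $M$ in an open positive orthant with coordinates $r_j$. Extend $X$ to a tubular neighborhood with strong normal contraction. By polynomial approximation and Rule 1, a system $\dot r_j=r_jQ_j(r)$ with polynomial $Q_j$ realizes.

We can make the $Q_j$ quadratic. For each monomial $r^\alpha$ of degree at least two, up to the largest degree present, choose a factorization $r^\alpha=r^{\alpha'}r_j$. Add a variable $r_\alpha$ with $\dot r_\alpha=\Lambda r_\alpha(r_{\alpha'}r_j-r_\alpha)$, and replace $r^\alpha$ by $r_\alpha$ in the original equations. The fast Jacobian at $r_\alpha=r^\alpha$ is triangular with negative diagonal, so Rule 2 applies.

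Apply Rule 2 again to
\[
\dot r_j=r_j(s_j-C),\qquad\dot s_j=\Lambda s_j(Q_j(r)+C-s_j),
\]
with $C$ large. The cubic part of $\sum s_jQ_j(r)$, like any real cubic form, can be written $\frac13\sum_lL_l^3$ with real linear forms $L_l$. Rename all variables $r_j$, and write $L_l=\sum_jL_{lj}r_j$. We have a realizing system, in a positive orthant, of the form
\begin{equation}\label{eq:LV}
\dot r_j=r_j\Big(m_j+\sum_kA_{jk}r_k+\kappa_j\sum_lL_{lj}L_l(r)^2\Big),
\end{equation}
with $\kappa_j\in\{0,\Lambda\}$. By Rule 1, we may perturb so that all $\kappa_j\ne0$.

\emph{Resonant triads.} Put $\alpha_j=\kappa_j(j+i)$. Any two of these numbers are independent over $\mathbb R$. So there is a complex symmetric matrix $S$ with $2\re(\alpha_jS_{jk})=A_{jk}$. Put $2\mu_j=m_j-\kappa_j\sum_lL_{lj}$. Consider the complex system
\begin{equation}\label{eq:triad}
\begin{aligned}
\dot a_j&=\mu_ja_j+\alpha_j\Big(\sum_ke_{jk}\bar a_k+\sum_lc_{lj}\bar b_l\Big),\\
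\dot q_l&=\Lambda_1(q_l-b_l\bar q_l),\\
\dot b_l&=\Lambda_2\Big(-b_l+q_l^2+2\sum_jc_{lj}\bar a_j\Big),\\
\dot c_{lj}&=\Lambda_3\big(-c_{lj}-\tfrac i2L_{lj}b_la_j\big),\\
\dot e_{jk}&=\Lambda_3(-e_{jk}+S_{jk}a_ja_k),\qquad e_{jk}=e_{kj}.
\end{aligned}
\end{equation}
Write $r_j=|a_j|^2$. Eliminating first $(c,e)$ and then $b$ gives $b_l=q_l^2/(1+iL_l)$. Both fast equilibria are linearly stable. What remains is an extension by angles of a system for $r_j$ and $R_l=|q_l|^2$:
\begin{align*}
\dot r_j&=r_j\Big(2\mu_j+\sum_kA_{jk}r_k+\kappa_j\sum_l\frac{L_{lj}R_l^2}{1+L_l^2}\Big),\\
\dot R_l&=2\Lambda_1R_l\Big(1-\frac{R_l}{1+L_l^2}\Big).
\end{align*}
At the stable value $R_l=1+L_l^2$, this is \eqref{eq:LV}. By Rules 2 and 3, system \eqref{eq:triad} realizes when $\Lambda_1,\Lambda_2,\Lambda_3$ are chosen large in that order.

Let $\omega_j,\sigma_l$ be distinct powers of ten. Assign to $a_j,q_l,b_l,c_{lj},e_{jk}$ the frequencies
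\[
\omega_j,\qquad\sigma_l,\qquad2\sigma_l,\qquad2\sigma_l+\omega_j,\qquad\omega_j+\omega_k .
\]
Call this set $\Omega$. Comparing digits, the only sums of two members that lie in $\Omega$ are $\omega_j+\omega_k$, $\sigma_l+\sigma_l$, and $2\sigma_l+\omega_j$. Label each variable by its frequency, and put $A_{-\omega}=\bar A_\omega$. Then \eqref{eq:triad} has the form
\begin{equation}\label{eq:avg}
\dot A_\omega=\mu_\omega A_\omega+\alpha_\omega\sum_{\substack{\omega'+\omega''=\omega\\\omega',\omega''\in\pm\Omega}}A_{\omega'}A_{\omega''},\qquad\omega\in\Omega .
\end{equation}
By Rule 1, we may take all $\alpha_\omega\ne0$, and we need to match them only approximately.

\emph{Averaging.} Define
\begin{align*}
P_h^c(\lambda)&=\prod_{\omega\in\Omega}(\lambda-i\omega-h\mu_\omega)(\lambda+i\omega-h\bar\mu_\omega),\\
P^s(\lambda)&=\rho^{-3}\prod_{\omega\in\Omega}(\lambda-i\omega+\rho w_\omega)^3(\lambda+i\omega+\rho\bar w_\omega)^3,
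\end{align*}
where $\rho>0$ and $\re w_\omega>0$. The roots of $P^s$ lie in $\re\lambda<0$. As $\rho\to0$, the residue of $1/(P_0^cP^s)$ at $i\omega$ tends to $w_\omega^{-3}[(P_0^c)'(i\omega)]^{-4}$. Every nonzero complex number has a cube root with positive real part. So we can fix $w_\omega$ and $\rho$ such that \eqref{eq:avg} realizes with these residues as the $\alpha_\omega$.

Now consider $(P_h^cP^s)(d/dt)\,x=hx^2$. Partial fractions give linear coordinates $(A,y)$ in which $x$ is $\sum_{\pm\Omega}A_\omega$ plus a linear function of $y$, and
\[
\dot A_\omega=(i\omega+h\mu_\omega)A_\omega+h(\alpha_\omega+O(h))x^2,\qquad\dot y=\mathsf Sy+O(h)x^2 .
\]
Here $\mathsf S$ is a fixed stable matrix. Over any ball in $A$, the center manifold theorem gives a locally invariant graph $y=O(h)$, of any finite smoothness, that attracts at a rate independent of $h$. The frequencies are integers. So the time-$2\pi$ map on this graph is $\mathrm{id}+2\pi hY+O(h^2)$ in $C^1$, where $Y$ is the vector field \eqref{eq:avg}. By Rule 4, the equation realizes for some small $h$. Rescaling $x$ gives the form $P(d/dt)x=x^2$, with $P=\lambda^d+\sum_{j<d}P_j\lambda^j$. This defines $d$.

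\subsection{Rescaling at the Fixed Point}
Let $G_p$ have a fully unfolded point of order $d$. By (U1), it has a $d$-dimensional center manifold, of any finite smoothness jointly with $p$, that attracts at a uniform rate and contains the nearby fixed points. By (U3), for small $h>0$ we can choose a parameter and a fixed point with $\Pi(\lambda)=h^dP(\lambda/h)$.

Let $x_0$ be an affine function that vanishes at this fixed point, with a fixed differential satisfying $dx_0(r)\ne0$. Put $x_{j+1}=x_j\circ G_p-x_j$. Since the multiplier $1$ has a single Jordan block, $x_0,\dots,x_{d-1}$ are coordinates on the center manifold, uniformly for small $h$. In them, the map is $x_j^+=x_j+x_{j+1}$ for $0\le j<d$, where
\[
x_d=-\sum_{j<d}h^{d-j}P_jx_j+\kappa_hx_0^2+\mathcal R .
\]
The remainder $\mathcal R$ consists of the other quadratic monomials and terms of order at least three. By (U2), $\kappa_h$ has a nonzero limit as $h\to0$.

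Substitute $x_j=h^{d+j}\hat x_j/\kappa_h$. On compact sets of $\hat x$, the remainder is $O(h^{2d+1})$ in $C^1$. The map becomes $\mathrm{id}+hY+O(h^2)$, where $Y$ is the first order system for $P(d/dt)x=x^2$. By Rule 4, $G_p$ realizes for all small $h$. By Rule 1, it does so for all nearby parameters as well. This proves Proposition \ref{p:unfold}.

\end{document}
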